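# Exponential lower bounds in regularity and PINN error estimates for the Kuramoto-Sivashinsky equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The component regularity criteria and the physics-informed neural network (PINN) error estimate of Rahman and Verma for the vector Kuramoto-Sivashinsky equation carry constants that are exponential in the size of the solution. We show that, for the three-dimensional criterion and for the error estimate, no polynomial can replace the exponential. On $\mathbb T^3$, without forcing and with or without the backward heat term, we construct smooth non-gradient solutions that grow from size $M$ to size $\exp(M^\alpha)$ within time $M^{-\alpha}$, while two components stay bounded by $M$. The exponent $\alpha>0$ is not computed. In dimensions two and three we construct, on equally short time intervals, solutions and tanh networks of unrestricted width whose $C^4$ norms are at most $M$, whose residuals are below $\exp(-M^\alpha)$, and whose $L^2$ distance is at least one. The examples also determine the best powers inside the two exponentials: $8/7$ for the $\dot B^{1/2}_{\infty,\infty}$ norm of two components, and $4/3$ for the amplitude in the PINN estimate.

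## 1. Introduction

### 1.1. Kuramoto-Sivashinsky Equation

The Kuramoto-Sivashinsky equation arose as a model of unstable flame and reaction fronts. We study its vector form

$$\partial_tu+(u\cdot\nabla)u+\lambda\Delta u+\Delta^2u=0\quad\text{in }\mathbb T^d\times[0,T],\tag{1.1}$$

where $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, $d\in\{2,3\}$, and $\lambda\ge0$ is fixed. As in [8, 13], $u$ need not be a gradient. The case $\lambda=0$ is the hyperviscous Burgers system. Larios and Titi [9] pointed out that hyperviscosity removes the maximum principle, which is the only global bound available for the viscous Burgers system.

Regularity criteria for (1.1) were proved by Larios, Rahman and Yamazaki [8] in Sobolev spaces, and by Rahman and Verma [13] in Besov spaces. Write $u_h=(u_1,u_2)$. The two-component criterion of [13] rests on the following estimate, from the proof of their Proposition 3.5:

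$$\|u_3(T)\|_{L^2}\le\|u_3(0)\|_{L^2}\exp\Big(C\int_0^T\big(1+\|u_h\|^2_{\dot B^{-1/2}_{\infty,\infty}}+\|u_h\|^2_{\dot B^{1/2}_{\infty,\infty}}\big)dt\Big).\tag{1.2}$$

Can a solution really grow exponentially in its own size, or is this an artifact of Grönwall's inequality?

Earlier results suggest the second answer. In one dimension the $L^2$ norm grows at most by the factor $e^{\lambda^2t/4}$, whatever the amplitude. Allouba [1, Theorem 1.2] treats the scalar equation obtained when $u$ has a fixed direction. For $d\le15$ he proves an $L^\infty$ bound that is polynomial in the initial norm. The nonlinear instability proved by Ambrose, Mazzucato and Montalto [2] is driven by the term $\lambda\Delta u$, so its rate is again at most $\lambda^2/4$.

We show that the exponential growth is real. Theorem 3.3 gives smooth solutions on $\mathbb T^3$ with

$$\|u(0)\|_{C^j}\le M,\qquad \sup_{t\le T}\|u_h(t)\|_{C^j}\le M,\qquad T\le M^{-\alpha},\qquad\|u_3(T)\|_{L^2}\ge\exp(M^\alpha).$$

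Here $j$ is arbitrary, $M$ is large, and $\alpha>0$ is independent of $M$. Thus the three-dimensional equation has no polynomial a priori bound, even for $\lambda=0$ and short times. To our knowledge, no superpolynomial lower bound was known.

We also prove (1.2) with integrand $1+\|u_h\|_{\dot B^\sigma_{\infty,\infty}}^{4/(3+\sigma)}$ for each $|\sigma|<1$, and show that it fails for every smaller power. These statements concern the estimate. We do not construct a singularity, and our examples say nothing about gradient solutions.

### 1.2. Physics-Informed Neural Networks

A PINN is trained to make the residuals of an equation small. Following the approach of [4, 11], Rahman and Verma [13, Theorem 3.13] bound its $L^2$ error by these residuals. Their bound contains a factor $e^{C_2T}$, where $C_2$ is quadratic in norms of the solution and the network.

We show that $C_2$ can be lowered to the power $4/3$ of the amplitude. In both dimensions, no smaller power works uniformly for $T\le1$. This remains so if one allows any polynomial prefactor in the $C^4$ norms and any positive power of the loss (Theorem 3.7).

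Both lower bounds come from one mechanism. On a thin ring, an oscillating swirl drives a radial velocity through the centrifugal force. The radial velocity compresses and dilates the swirl, and thereby feeds it. The two effects sustain a periodic wave against the dissipation, and this wave amplifies the vertical velocity. The role of the swirl is the one familiar from the analogy between axisymmetric and Boussinesq flows [10]. The feedback loop resembles Waleffe's self-sustaining process [15]. The amplification is a negative eddy diffusivity, akin to the negative viscosity of [14].

There are two difficulties.

1. **(Difficulty 1)** The equations of the wave have no small parameter. We find the wave near an explicit four-mode approximation and bound the remaining modes, in the spirit of [16]. The arithmetic can be checked by hand.
2. **(Difficulty 2)** The wave is unstable. An approximation with error $\delta$ therefore survives only about $\log(1/\delta)$ growth times, which yields only polynomial growth. We follow the wave for $\delta^{-\gamma}$ growth times by treating the initial datum as part of the unknown.

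### 1.3. Plan for the Paper

Section 2 introduces the wave, proves its two instabilities, and collects linear estimates. Section 3 constructs the solutions on the torus and proves the main results, Theorems 3.3 and 3.7. The Appendix proves that the wave exists and recalls some classical facts.

## 2. Preliminaries

### 2.1. Notations and Spaces

Positive constants $c,C$ may change from line to line. They may depend on $\lambda$ and on fixed exponents, but not on the parameters $\delta,\ell,N,M$. With $\dot\Delta_n$ the Littlewood-Paley blocks on the torus, $\|f\|_{\dot B^\sigma_{\infty,\infty}}=\sup_n2^{n\sigma}\|\dot\Delta_nf\|_{L^\infty}$.

One-dimensional problems use the variables $(\xi,s)$, and $\partial=\partial_\xi$. For $N\ge1$ we set

$$I=(-1,N),\qquad L^2_I=L^2(\mathbb R\times I),\qquad X=L^2(I;H^4(\mathbb R))\cap H^1(I;L^2(\mathbb R)).$$

The embeddings $X\subset C(\bar I;H^2)\subset C(\bar I;W^{1,\infty})$ hold uniformly in $N$. If $\partial_sV+\partial^4V=\sum_{i\le3}K_i\partial^iV+F$ with bounded coefficients $K_i$, then maximal regularity for $\partial_s+\partial^4+1$ and interpolation give

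$$\|V\|_X\le C\big(\|V(-1)\|_{H^2}+\|V\|_{L^2_I}+\|F\|_{L^2_I}\big).\tag{2.1}$$

Here $C$ depends only on the bounds for the $K_i$.

Let $\mathcal L=\partial^4+K_1\partial+K_0$ have smooth, real, $2\pi$-periodic matrix coefficients. Its Bloch operators $\mathcal L(\kappa)=e^{-i\kappa\xi}\mathcal Le^{i\kappa\xi}$ act on $L^2(\mathbb T)$, and its growth rate is

$$\mu(\mathcal L)=\max\{\operatorname{Re}\zeta:\ \zeta\in\operatorname{spec}(-\mathcal L(\kappa)),\ |\kappa|\le\tfrac12\}.$$

### 2.2. Physics-informed neural networks

Let $D=(0,2\pi)^d$ and $\Omega=D\times(0,T)$, and let $u$ solve (1.1). The residuals of $v\in C^4(\overline\Omega)$ are

$$\mathcal R_{\rm PDE}=\partial_tv+(v\cdot\nabla)v+\lambda\Delta v+\Delta^2v,\qquad\mathcal R_t=v(0)-u(0),$$

together with four boundary residuals. These are the differences of $v$, $\partial_iv$, $\Delta v$ and $\partial_i\Delta v$ between the faces $x_i=2\pi$ and $x_i=0$. The generalization error $E_G(v)$ is the square root of the sum of the squared $L^2$ norms of all residuals. This is the setting of [13, Theorem 3.13], up to a rescaling of the period.

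### 2.3. A self-sustained wave

On a thin ring, the radial velocity $a$, the scaled swirl $b$ and the vertical velocity $\theta$ obey, to leading order,

$$\partial_sa+a\partial a+\partial^4a=b^2,\qquad\partial_sb+a\partial b+\partial^4b=0,\qquad\partial_s\theta+a\partial\theta+\partial^4\theta=0.\tag{2.2}$$

Let $\mathcal H$ be the space of pairs whose first entry is $\pi$-periodic and whose second is $\pi$-antiperiodic, with the $L^2(\mathbb T)$ norm. Let $\mathbf e_1=(1,0)$. For $U_*=(a_*,b_*)$, define

$$\mathcal L_1V=\big(V_1''''+(a_*V_1)'-2b_*V_2,\ V_2''''+a_*V_2'+b_*'V_1\big),\qquad\mathcal L_2\theta=\theta''''+a_*\theta'.$$

**Proposition 2.1.** *There are a smooth real pair $U_*\in\mathcal H$ and a constant $g>0$ such that*

$$a_*''''+a_*a_*'=b_*^2-g,\qquad b_*''''+a_*b_*'=0.\tag{2.3}$$

*Writing $a_*=\omega+\sum_{n\ne0}a_ne^{in\xi}$, we have*

$$2.96\le\omega\le3.17,\qquad3.23\le|a_2|\le3.44,\qquad\sum_{n\ge4}|a_n|\le0.12.\tag{2.4}$$

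*Moreover, if $V\in\mathcal H$ and $\mathcal L_1V\in\mathbb C\mathbf e_1$, then $V\in\mathbb CU_*'$.*

The proof is in the Appendix. For each constant $k\ge0$, direct substitution shows that

$$a=k^3a_*(\Phi)+gk^7s,\qquad b=k^{7/2}b_*(\Phi),\qquad\Phi=k\xi-\tfrac12gk^8s^2+\text{const}\tag{2.5}$$

solves the first two equations of (2.2). This wave accelerates uniformly and does not decay.

**Lemma 2.2.** *We have $\mu(\mathcal L_1)>0$.*

*Proof.* We use the symmetries of the wave, as is usual in modulation theory [6]. We have $\mathcal L_1U_*'=0$ and $\mathcal L_1\mathbf e_1=U_*'$. By the last assertion of Proposition 2.1, the generalized kernel of $\mathcal L_1$ in $\mathcal H$ is exactly the span of $U_*'$ and $\mathbf e_1$. Let $\Pi$ be the Riesz projection onto it.

Write $\mathcal L_1(\kappa)=\mathcal L_1+i\kappa\mathcal B+O(\kappa^2)$, with $\mathcal B=[\mathcal L_1,\xi]$. The pair $(k^3a_*(k\xi),k^{7/2}b_*(k\xi))$ solves (2.3) with $g$ replaced by $k^7g$. Differentiating at $k=1$ gives

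$$\mathcal BU_*'+\mathcal L_1(3a_*,\tfrac72b_*)=-7g\,\mathbf e_1.$$

Hence $\Pi\mathcal BU_*'\in-7g\,\mathbf e_1+\mathbb CU_*'$.

By analytic perturbation theory [7], the two eigenvalues of $\mathcal L_1(\kappa)|_{\mathcal H}$ near zero are those of a $2\times2$ matrix $\Pi(\mathcal L_1+i\kappa\mathcal B)\Pi+O(\kappa^2)$. In the basis $U_*',\mathbf e_1$, this matrix is

$$\begin{pmatrix}O(\kappa)&1+O(\kappa)\\-7ig\kappa+O(\kappa^2)&O(\kappa)\end{pmatrix}.$$

Its eigenvalues are $\pm\sqrt{-7ig\kappa}+O(\kappa)$. For small $\kappa>0$, one of them has negative real part. ∎

**Lemma 2.3.** *We have $\mu(\mathcal L_2)>0$.*

*Proof.* Let $m,n$ range over the nonzero even integers. Put $a_0=0$ and

$$d(\eta)=\eta^4+i\omega\eta,\qquad G_n=\frac{i(\kappa+n)}{\zeta+d(\kappa+n)}.$$

The function

$$\theta=e^{i\kappa\xi}\Big(1-i\kappa\sum_n\frac{v_ne^{in\xi}}{\zeta+d(\kappa+n)}\Big)$$

solves $\mathcal L_2\theta=-\zeta\theta$ provided that

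$$v_n=a_n-\sum_ma_{n-m}G_mv_m,\qquad\zeta+d(\kappa)=i\kappa S,\qquad S:=\sum_ma_{-m}G_mv_m.\tag{2.6}$$

At $\kappa=\zeta=0$ we have $|G_n|\le|n|^{-3}\le1/8$, while $\sum|a_n|\le7.12$. So the first equation has a unique solution in $\ell^\infty$, analytic in $(\kappa,\zeta)$ near the origin. The implicit function theorem then solves the second equation:

$$\zeta=-ic_0\kappa+\zeta_2\kappa^2+O(\kappa^3),\qquad c_0=\omega-S(0,0).$$

The number $c_0$ is real, because $G_{-n}=\overline{G_n}$ and $v_{-n}=\overline{v_n}$ at the origin.

Let $\tilde v$ solve the first equation of (2.6) with every $a_n$ replaced by $a_{-n}$. The resolvent identity gives $dS=\sum\tilde v_nv_n\,dG_n$. Differentiating along the curve $\zeta(\kappa)$, we obtain

$$\zeta_2=\sum_n\tilde v_nv_n\frac{3n^4-inc_0}{d(n)^2},\tag{2.7}$$

with $v$ and $\tilde v$ evaluated at the origin.

Put $y_2=|v_{\pm2}|$ and $y_4=\sup_{|n|\ge4}|v_n|$. By (2.4) and (2.6),

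$$|v_{\pm2}-a_{\pm2}|\le0.015y_2+0.058y_4,\qquad y_4\le0.12+0.445y_2+0.112y_4.$$

Therefore $y_2\le3.61$, $y_4\le1.95$ and $|v_{\pm2}-a_{\pm2}|\le0.17$. The same bounds hold for $\tilde v$, with $a_{\mp2}$ in place of $a_{\pm2}$. It follows that $|S(0,0)|\le3.12$ and $|c_0|\le6.3$.

Each of the terms $n=\pm2$ in (2.7) has modulus at least $3.06^2\cdot48/297>1.5$. Its argument has absolute value at most

$$2\arcsin\frac{0.17}{3.23}+\arctan\frac{12.6}{48}+2\arctan\frac{6.34}{16}<1.12.$$

So each has real part above $0.65$. The other terms contribute at most $1.95^2\cdot3.1\sum_{|n|\ge4}n^{-4}<0.13$ in modulus. Hence $\operatorname{Re}\zeta_2>1$, and $\operatorname{Re}\zeta>0$ for small real $\kappa\ne0$. ∎

### 2.4. Two linear estimates

Part (i) of the next lemma is what overcomes Difficulty 2. It holds despite the instability because no initial condition is imposed.

**Lemma 2.4.** *Let $\mathcal L\in\{\mathcal L_1,\mathcal L_2\}$ and $\mu=\mu(\mathcal L)$. There are $m$ and $C$ such that, for all $N\ge1$:*

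*(i) the operator $\partial_s+\mathcal L:X\to L^2_I$ has a linear right inverse of norm at most $CN^m$;*

*(ii) the solution of $(\partial_s+\mathcal L+\mu)V=F$, $V(-1)=0$, satisfies $\|V\|_X\le CN^m\|F\|_{L^2_I}$.*

*Proof.* By the Bloch transform it suffices to prove both statements for $\mathcal L(\kappa)$, uniformly in $|\kappa|\le1/2$. In (i) we may afterwards pass to the solution of least norm, which is linear in $F$ and continuous in $\kappa$, and take real parts. By compactness we may work near a fixed $\kappa_0$.

The operators $\mathcal L(\kappa)$ are uniformly sectorial and have compact resolvent. Choose $c>0$ so that $\mathcal L(\kappa_0)$ has no eigenvalue of real part $c$. For $\kappa$ near $\kappa_0$, let $\Pi_\kappa$ be the Riesz projection for the eigenvalues of real part less than $c$. It has constant finite rank and is uniformly bounded from $L^2$ to $H^4$. Also, $\|e^{-s\mathcal L(\kappa)}(1-\Pi_\kappa)\|\le Ce^{-cs}$.

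On the range of $1-\Pi_\kappa$, solve forward with zero data. On the range of $\Pi_\kappa$, choose an orthonormal basis in which $\mathcal L(\kappa)$ is triangular. Its entries are uniformly bounded, and the problem becomes a finite succession of scalar equations $y'+\zeta y=f$.

Solve each of these forward from $s=-1$ if $\operatorname{Re}\zeta\ge0$, and backward from $s=N$ otherwise. In (ii) only the first case occurs, by the definition of $\mu$. In either case $\|y\|_{L^2}+\|y\|_{L^\infty}\le CN\|f\|_{L^2}$. This bounds $\|V\|_{L^2}$ and $\|V(-1)\|_{H^2}$ by $CN^m\|F\|_{L^2}$. The periodic version of (2.1) finishes the proof. ∎

**Lemma 2.5.** *Let $V\in X$ solve $\partial_sV+\partial^4V=\sum_{i\le3}K_i\partial^iV$ with $|K_i|\le CN$. Suppose $V(-1)$ is supported in $|\xi|\le R$. Then, for $R'>0$, the $X$ norm of $V$ over $|\xi|\ge R+R'$ is at most $e^{CN^5-R'}\|V(-1)\|_{H^2}$.*

*Proof.* Testing with $V+\partial^4V$ and using $\|V\|_{H^3}^2\le C\|V\|_{H^2}\|V\|_{H^4}$ gives

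$$\frac d{ds}\|V\|_{H^2}^2+c\|V\|_{H^4}^2\le CN^4\|V\|_{H^2}^2.$$

Hence $\|V\|_X\le e^{CN^5}\|V(-1)\|_{H^2}$. The product of $V$ with $(\varepsilon+e^{R\mp\xi})^{-1}$ solves an equation of the same type, uniformly in $\varepsilon>0$. Apply the estimate to this product and let $\varepsilon\to0$. ∎

## 3. Main Results

We first place the wave on a ring in the torus. We then apply the construction to the regularity estimates and to the PINN error.

### 3.1. The Construction

Let $0<\ell\le1$ and $\mathbb T^2_\ell=\mathbb R^2/(2\pi/\ell)\mathbb Z^2$. The field

$$u(x,t)=\ell^{-3}w(x_1/\ell,x_2/\ell,t/\ell^4)\tag{3.1}$$

solves (1.1) on $\mathbb T^3$ exactly when $w=(w_h,w_3)$ solves

$$\partial_sw+(w_h\cdot\nabla)w+\lambda\ell^2\Delta w+\Delta^2w=0\quad\text{on }\mathbb T^2_\ell.\tag{3.2}$$

The equation for $w_h$ is closed, and the equation for $w_3$ is linear.

**Proposition 3.1.** *There is $\gamma\in(0,1/10]$ with the following property. Fix $j\ge1$. For all small $\delta>0$, all $\ell\in(0,\delta]$, and $N=\delta^{-\gamma}$, equation (3.2) has smooth solutions $w^0,w^1,w^2$ on $\mathbb T^2_\ell\times[0,N]$ such that:*

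*(a) each has space-time $C^j$ norm at most $\delta^{-C}$, and at every time*

$$\|w^i\|_{W^{1,\infty}}\le C\delta^{-1/2},\qquad\|w^i\|_{L^2}\le C\delta^{-3/2},\qquad\|\nabla\cdot w^i_h\|_{L^\infty}\le C;$$

*(b) $w^0_3=w^1_3=0$, $\ \|(w^1-w^0)(0)\|_{C^j}\le e^{-cN}$, and $\|w^1-w^0\|_{L^2(\mathbb T^2_\ell\times(0,N))}\ge2$;*

*(c) $\|w^2_3(0)\|_{C^j}\le e^{-cN}$ and $\|w^2_3(N)\|_{L^2}\ge1$.*

*Proof.* We decrease $\gamma$ finitely many times, depending only on the exponent $m$ of Lemma 2.4.

**Step 1: reduction to one dimension.** Use polar coordinates $(r,\varphi)$ with $r=\delta^{-1}+\xi$ and $|\delta\xi|\le1/2$. This annulus fits in $\mathbb T^2_\ell$, since $3/(2\delta)<\pi/\ell$. For $W=(a,b,\theta)(\xi,s)$, set

$$w=a\,\mathbf e_r+r^{1/2}b\,\mathbf e_\varphi+\theta\,\mathbf e_3.\tag{3.3}$$

Then

$$(w_h\cdot\nabla)w=(a\partial a-b^2)\mathbf e_r+r^{1/2}\Big(a\partial b+\frac{3ab}{2r}\Big)\mathbf e_\varphi+a\partial\theta\,\mathbf e_3.$$

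The Laplacian acts on each of $a,b,\theta$ as $\partial^2$ plus constant multiples of $r^{-1}\partial$ and $r^{-2}$. Thus (3.2) becomes

$$\partial_sW+\partial^4W+a\partial W-(b^2,0,0)=\delta\Big(\sum_{i\le3}K_i(\xi)\partial^iW+(0,K(\xi)ab,0)\Big).\tag{3.4}$$

The matrices $K_i$ are diagonal, and $K_i,K$ are bounded uniformly in $\delta$ and $\ell$. We extend them by zero and study (3.4) on $\mathbb R\times I$. Until Step 5 we take $\theta=0$.

**Step 2: an approximate solution.** Fix $\chi\in C_c^\infty(-\frac1{10},\frac1{10})$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac1{20},\frac1{20}]$. We localize (2.5) by letting its wave number fall slowly to zero:

$$k(\xi)=\chi(\delta\xi)^2,\qquad\Phi=\int_0^\xi k-\tfrac12gk^8s^2,\qquad\overline U=(\bar a,\bar b)=\big(k^3a_*(\Phi)+gk^7s,\ k^{7/2}b_*(\Phi)\big).$$

We have $\bar a=O(N)$, while $\bar b$ and $\partial\overline U$ are $O(1)$. Also, $\partial\Phi-k$ and the higher $\xi$-derivatives of $\Phi$ are $O(\delta N^2)$.

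Insert $\overline U$ in (3.4). On the left side, all terms without a derivative of $\chi$ cancel, by (2.5). The residual is therefore $O(\delta N^3)$ and is supported in $|\delta\xi|\le1/10$. Its $L^2_I$ norm is at most $C\delta^{1/2}N^4$.

**Step 3: a right inverse.** The linearization of the left side of (3.4) at $\overline U$ is

$$\mathcal P=\partial_s+\partial^4+\bar a\,\partial+\begin{pmatrix}\partial\bar a&-2\bar b\\\partial\bar b&0\end{pmatrix}.$$

Choose $\psi\in C_c^\infty(-1,1)$ so that the functions $\psi_n(\xi)=\psi(\delta^{1/4}\xi-n)$ satisfy $\sum_{n\in\mathbb Z}\psi_n^2=1$. Put

$$\xi_n=n\delta^{-1/4},\qquad k_n=k(\xi_n),\qquad\Phi_n=\Phi(\xi_n,s)+k_n(\xi-\xi_n).$$

Let $\mathcal P_n$ be the linearization at the exact wave (2.5) with wave number $k_n$ and phase $\Phi_n$. On $\operatorname{supp}\psi_n$ we have $|k-k_n|\le C\delta^{3/4}$ and $|\Phi-\Phi_n|\le C(\delta^{1/2}+\delta^{3/4}N^2)$. So the coefficients of $\mathcal P-\mathcal P_n$ are $O(\delta^{1/2})$ there.

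Each $\mathcal P_n$ has a right inverse $\mathcal Q_n:L^2_I\to X$ of norm at most $CN^{m_1}$, where $m_1$ depends only on $m$. There are two cases.

* If $k_n\ge1/N$, substitute $V=(k_n^3\tilde V_1,k_n^{7/2}\tilde V_2)(\Phi_n,k_n^4s)$. This turns $\mathcal P_n$ into $\partial_s+\mathcal L_1$ on the time interval $k_n^4I\subset I$, with its rows multiplied by $k_n^7$ and $k_n^{15/2}$. Extend the right side by zero and apply Lemma 2.4(i). The substitution changes norms by at most a fixed power of $N$.
* If $k_n<1/N$, the lower-order coefficients of $\mathcal P_n$ and their $\xi$-derivatives are $O(1/N)$. Solve forward with zero data, and use the $L^2$ energy estimate and (2.1).

For $\mathcal Q=\sum\psi_n\mathcal Q_n\psi_n$ we have

$$\mathcal P\mathcal Q-1=\sum_n\big([\mathcal P,\psi_n]+\psi_n(\mathcal P-\mathcal P_n)\big)\mathcal Q_n\psi_n.$$

The supports have bounded overlap, so this operator has norm at most $C\delta^{1/4}N^{m_1+1}$. That is below $1/2$ when $\gamma$ and $\delta$ are small. Hence $\mathcal Q(\mathcal P\mathcal Q)^{-1}$ is a right inverse of $\mathcal P$ of norm at most $CN^{m_1}$.

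Only the indices with $k_n\ge1/N$ contribute at $s=-1$. So every function in the range of this inverse has initial value supported in $|\delta\xi|\le1/8$.

**Step 4: an exact solution of (3.4).** For $U=\overline U+V$, equation (3.4) reads $\mathcal PV=\mathcal N(V)$, where $\|\mathcal N(0)\|_{L^2_I}\le C\delta^{1/2}N^4$. The remaining terms of $\mathcal N$ are quadratic in $(V,\partial V)$, or linear with coefficients $O(\delta N)$. So $\mathcal N:X\to L^2_I$ has Lipschitz constant $C\delta^{1/3}$ on the ball $\|V\|_X\le\delta^{1/3}$.

For small $\gamma$, the map $\mathcal Q(\mathcal P\mathcal Q)^{-1}\mathcal N$ is a contraction of this ball. Its fixed point gives a solution $W^0=(\overline U+V,0)$ of (3.4). By Lemma 2.5, the $X$ norm of $W^0$ over $|\delta\xi|\ge1/4$ is at most $e^{-c/\delta}$.

**Step 5: growing perturbations.** As in Grenier's method [5], we perturb along a fastest growing mode. For $i=1$ the perturbation $H$ has only its first two components. For $i=2$ it has only its third. Write $\mathcal L=\mathcal L_i$ and $\mu=\mu(\mathcal L_i)$, which is positive by Lemmas 2.2 and 2.3.

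In the moving coordinate $\eta=\xi-gs^2/2$, the sum $W^0+H$ solves (3.4) exactly when

$$(\partial_s+\mathcal L)H=\mathcal EH+\mathcal N_2(H).\tag{3.5}$$

Here $\mathcal N_2$ is quadratic in $(H,\partial H)$ with bounded coefficients, and $\mathcal E$ is a differential operator of order at most three. The coefficients of $\mathcal E$ are $O(N)$ everywhere. They are $O(\delta^{1/3})$ on $J=\{|\delta\eta|\le1/30\}$, because $k=1$ there. We solve (3.5) with $\mathcal E$ replaced by $1_J\mathcal E$.

Take a Bloch wave $\phi\ne0$ with $\mathcal L\phi=-\zeta\phi$ and $\operatorname{Re}\zeta=\mu$, and set

$$H_0=\delta^{3/4}\chi(10\delta\eta)\operatorname{Re}\big(e^{\zeta(s-N)}\phi(\eta)\big).$$

Since $|\phi|$ is periodic, replacing $\phi$ by $i\phi$ if necessary gives $\|H_0(s)\|_{L^2}\ge c\delta^{1/4}$ for $N-c\le s\le N$.

Measure functions in $X$ and $L^2_I$ after multiplication by the weight $e^{\mu(N-s)}\ge1$. In these weighted norms,

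$$\|H_0\|_X\le C\delta^{1/4}N^{1/2},\qquad\|(\partial_s+\mathcal L)H_0\|_{L^2_I}+\|1_J\mathcal EH_0\|_{L^2_I}+\|\mathcal N_2(H_0)\|_{L^2_I}\le C\delta^{1/2}N.$$

On the ball of radius $\delta^{1/3}$ about $H_0$, the map $1_J\mathcal E+\mathcal N_2$ has Lipschitz constant $C\delta^{1/4}N^{1/2}$. For small $\gamma$, Lemma 2.4(ii) and the contraction principle give a solution $H$ in this ball with $H(-1)=H_0(-1)$. In unweighted norms,

$$\|H(s)\|_{H^2}\le C\delta^{1/4}e^{\mu(s-N)}\ \text{ on }I,\qquad\|H(s)\|_{L^2}\ge c\delta^{1/4}\ \text{ on }[N-c,N].\tag{3.6}$$

The initial value of $H$ is supported in $|\delta\eta|\le1/100$. Apply Lemma 2.5, regarding $\mathcal N_2(H)$ as a linear term with bounded coefficients. It shows that the $X$ norm of $H$ outside $J$ is at most $e^{-c/\delta}$. Thus $W^i=W^0+H$ solves (3.4) up to an error of size $e^{-c/\delta}$ in $L^2_I$.

**Step 6: return to the torus.** Multiply $W^i$ by a smooth cutoff in $\delta\xi$ that equals one for $|\delta\xi|\le1/4$ and is supported in $|\delta\xi|<1/2$. Formula (3.3) then defines a field $\bar w$ on $\mathbb T^2_\ell\times I$. It solves (3.2) with an error $f$ of space-time $L^2$ norm at most $e^{-c/\delta}$. It also satisfies the three displayed bounds in (a). For the last of them, note that $\nabla\cdot\bar w_h=\partial a+a/r$.

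Let $w$ solve (3.2) with $w(-1)=\bar w(-1)$. The difference $v=w-\bar w$ satisfies

$$\partial_sv+\Delta^2v+\lambda\ell^2\Delta v=-(w_h\cdot\nabla)v-(v_h\cdot\nabla)\bar w-f.$$

As long as $\|v\|_{H^2}\le1$, we have $|w|\le C\delta^{-1/2}$. Testing with $v$ and with $\Delta^2v$, and interpolating, gives

$$\frac d{ds}\|v\|_{L^2}^2\le C\delta^{-2/3}\|v\|_{L^2}^2+\|f\|_{L^2}^2,\qquad\frac d{ds}\|\Delta v\|_{L^2}^2\le C\delta^{-2}\|v\|_{L^2}^2+C\|f\|_{L^2}^2.$$

Since $N\delta^{-2/3}=o(1/\delta)$, we obtain $\|v\|_{H^2}\le e^{-c/\delta}$. By continuity, $w$ exists and obeys this bound up to time $N$.

Lemma 4.1 bounds each derivative of $w$ on $[0,N]$ by a power of $1/\delta$. The profile of $\bar w$ is in $H^2(\mathbb R)$, so $\|\bar w(s)\|_{C^{1,1/2}}\le\delta^{-C}$. By the interpolation inequality (4.2), $\|v\|_{C^1}\le e^{-c/\delta}$ on $[0,N]$. This proves (a) for $w^i=w$.

Finally, $r$ is comparable to $1/\delta$ on the annulus. Hence, for $i=1,2$ and up to errors $e^{-c/\delta}$,

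$$c\delta^{-1/2}\|H(s)\|_{L^2}\le\|(w^i-w^0)(s)\|_{L^2}\le C\delta^{-1}\|H(s)\|_{L^2}.$$

For $i=2$ the same holds with $w^2_3$ in the middle. Now (3.6) and (4.2) give the bounds in (b) and (c). The components $w^0_3$ and $w^1_3$ vanish by uniqueness. ∎

### 3.2. The Regularity Results

We first record the upper bounds. They are routine energy estimates, and the first is a Besov version of [8, Proposition 3.8].

**Proposition 3.2.** *Let $u$ be a smooth solution of (1.1) on $\mathbb T^3\times[0,T]$, and let $-1<\sigma<1$. Then*

$$\|u_3(T)\|_{L^2}\le\|u_3(0)\|_{L^2}\exp\Big(C\int_0^T\big(1+\|u_h\|_{\dot B^\sigma_{\infty,\infty}}^{4/(3+\sigma)}\big)dt\Big),\tag{3.7}$$

$$\|u(T)\|_{L^2}\le\|u(0)\|_{L^2}\exp\Big(\frac{\lambda^2T}4+\frac12\int_0^T\|\nabla\cdot u\|_{L^\infty}dt\Big).\tag{3.8}$$

*Proof.* Since $\int u_3^2\,\partial_3u_3\,dx=0$,

$$\frac12\frac d{dt}\|u_3\|_{L^2}^2+\|\Delta u_3\|_{L^2}^2=\lambda\|\nabla u_3\|_{L^2}^2-\frac12\int u_h\cdot\nabla_h(u_3^2)\,dx.$$

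By Lemma 4.2, the last integral is bounded in absolute value by

$$C\|u_h\|_{\dot B^\sigma_{\infty,\infty}}\|u_3\|_{L^2}^{(3+\sigma)/2}\|u_3\|_{H^2}^{(1-\sigma)/2}.$$

Young's and Grönwall's inequalities give (3.7). For (3.8), test (1.1) with $u$. Then use $\int(u\cdot\nabla)u\cdot u=-\frac12\int|u|^2\,\nabla\cdot u$ and $\lambda|n|^2-|n|^4\le\lambda^2/4$. ∎

**Theorem 3.3.** *Let $\lambda\ge0$, $j\ge1$, $-1<\sigma<1$ and $0<p<4/(3+\sigma)$. There are $\alpha,c>0$ such that, for every sufficiently large $M$, equation (1.1) has a smooth solution on $\mathbb T^3\times[0,T]$, for some $T\le M^{-\alpha}$, with*

$$\|u(0)\|_{C^j}\le M,\qquad\sup_{t\le T}\|u_h(t)\|_{C^j}\le M,\qquad\int_0^T\|u_h\|^p_{\dot B^\sigma_{\infty,\infty}}dt\le M^{-\alpha},$$

*and*

$$\|u_3(T)\|_{L^2}\ge\exp(M^\alpha).$$

*Moreover, $\mathcal D=\int_0^T\|\nabla\cdot u\|_{L^\infty}dt$ satisfies $\mathcal D\ge M^\alpha$ and $\|u(T)\|_{L^2}\ge e^{c\mathcal D}\|u(0)\|_{L^2}$.*

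*Proof.* Choose $q\ge1$ with $q(4-(3+\sigma)p)\ge6$, and apply Proposition 3.1 with $\ell=\delta^q$. Let $c_1$ be the constant $c$ in part (c). Since the equation for $w_3$ is linear, $(w^2_h,e^{c_1N}w^2_3)$ also solves (3.2). Let $u$ be the corresponding solution (3.1), and put $T=N\ell^4$.

Parts (a) and (c) give the two $C^j$ bounds with $M=\delta^{-C_1}$, for a suitable constant $C_1$. They also give $\|u_3(T)\|_{L^2}\ge e^{c_1N}$. Every large $M$ arises from a small $\delta$ in this way. Put $\alpha=\gamma/(2C_1)$, so that $M^\alpha=N^{1/2}$. Then $T\le M^{-\alpha}$ and $e^{c_1N}\ge\exp(M^\alpha)$.

The field $u_h$ does not depend on $x_3$. Bernstein's inequalities in two dimensions and (a) yield

$$\|\dot\Delta_nu_h\|_{L^\infty}\le C\min\{2^n\|u_h\|_{L^2},\,2^{-n}\|\nabla u_h\|_{L^\infty}\}\le C\delta^{-3/2}\ell^{-3}\min\{2^n\ell,(2^n\ell)^{-1}\}.$$

Hence $\|u_h\|_{\dot B^\sigma_{\infty,\infty}}\le C\delta^{-3/2}\ell^{-3-\sigma}$. As $p<2$,

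$$\int_0^T\|u_h\|^p_{\dot B^\sigma_{\infty,\infty}}dt\le C\delta^{-4}\ell^{4-(3+\sigma)p}\le C\delta^2\le M^{-\alpha}.$$

Finally, $\|u(T)\|_{L^2}/\|u(0)\|_{L^2}\ge e^{c_1N/2}$. Part (a) gives $\mathcal D\le CN$, and (3.8) gives $\mathcal D\ge cN$. This proves the last assertions. ∎

**Corollary 3.4.** *There is $\alpha>0$ such that, for all small $\nu>0$, the system $\partial_tu+(u\cdot\nabla)u+\nu\Delta^2u=0$ has a smooth solution on $\mathbb T^3\times[0,T]$, for some $T\le1$, with*

$$\|u(0)\|_{L^\infty}\le1,\qquad\|u(T)\|_{L^2}\ge\exp(\nu^{-\alpha}).$$

*Proof.* Construct $u$ as above with $\lambda=0$ and $\ell=\delta$. Then $\|u(0)\|_{L^\infty}\le C\delta^{-7/2}=:1/\nu$. The field $\nu u(x,\nu t)$ solves the stated system up to time $N\delta^4/\nu=CN\delta^{1/2}\le1$. Its final norm is at least $\nu e^{c_1N}$. ∎

**Remark 3.5.** Theorem 3.3 has three consequences for the estimates.

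* The exponential in (1.2) cannot be replaced by any polynomial in $C^j$ norms of $u(0)$ and $u_h$.
* The power in (3.7) cannot be lowered, even after multiplying the right side by such a polynomial. For $\sigma=1/2$, the power $2$ in (1.2) improves to $8/7$ and no further.
* Estimate (3.8) is attained up to the constant in the exponent.

The papers [8, 13] ask whether one component controls regularity in three dimensions. We do not settle this. The theorem shows that any bound furnished by such a criterion must grow at least like $\exp(M^\alpha)$.

### 3.3. Error Analysis

For a solution $u$ and an approximation $v$, let $\Lambda=\|u\|_{L^\infty(\Omega)}+\|v\|_{L^\infty(\Omega)}$. A small change in the argument of [13, Theorem 3.13] gives the following upper bound.

**Proposition 3.6.** *Let $d\in\{2,3\}$ and $T\le1$. Let $u$ be a smooth solution of (1.1), and suppose $u$ and $v$ have $C^4(\overline\Omega)$ norms at most $M$, where $M\ge1$. Then*

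$$\|v-u\|_{L^2(\Omega)}^2\le C\big(E_G(v)^2+M^2E_G(v)\big)\exp\big(CT\Lambda^{4/3}\big).$$

*Proof.* The error $\hat u=v-u$ solves

$$\partial_t\hat u+\Delta^2\hat u+\lambda\Delta\hat u+(v\cdot\nabla)\hat u+(\hat u\cdot\nabla)u=\mathcal R_{\rm PDE}.$$

Let $R(t)$ be the sum of the $L^2$ norms of the boundary residuals at time $t$. Test with $\hat u$. Integrate by parts twice in the biharmonic term, and once in the term $(\hat u\cdot\nabla)u$ to remove the derivative from $u$.

The contributions of opposite faces cancel, except for terms that contain a boundary residual. These are bounded by $CM^2R$. In the same way, $\|\nabla\hat u\|_{L^2}^2\le\|\hat u\|_{L^2}\|\Delta\hat u\|_{L^2}+CMR$. The interior transport terms are therefore at most

$$C\Lambda\|\hat u\|_{L^2}\|\nabla\hat u\|_{L^2}\le C\Lambda^{4/3}\|\hat u\|_{L^2}^2+\Lambda^{2/3}\|\nabla\hat u\|_{L^2}^2\le\tfrac12\|\Delta\hat u\|_{L^2}^2+C\Lambda^{4/3}\|\hat u\|_{L^2}^2+CM^2R.$$

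It follows that

$$\frac d{dt}\|\hat u\|_{L^2}^2\le C(1+\Lambda^{4/3})\|\hat u\|_{L^2}^2+\|\mathcal R_{\rm PDE}\|_{L^2}^2+CM^2R.$$

Grönwall's inequality and integration in time finish the proof. ∎

**Theorem 3.7.** *Let $d\in\{2,3\}$, $\lambda\ge0$ and $0<p<4/3$. There is $\alpha>0$ with the following property. For every sufficiently large $M$ there are a time $T\le M^{-\alpha}$, a smooth solution $u$ of (1.1) on $\mathbb T^d\times[0,T]$, and a tanh network $v$ with one hidden layer, such that:*

*(i) $u$ and $v$ have $C^4(\overline\Omega)$ norms at most $M$, and $T\Lambda^p\le M^{-\alpha}$;*

*(ii) every residual of $v$ is pointwise at most $\exp(-M^\alpha)$;*

*(iii) $\|v-u\|_{L^2(\Omega)}\ge1$.*

*In particular, there are no constants $C,\vartheta>0$ for which*

$$\|v-u\|_{L^2(\Omega)}\le CM^CE_G(v)^\vartheta\exp(CT\Lambda^p)$$

*holds for all tanh networks under the hypotheses of Proposition 3.6.*

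*Proof.* Choose $q\ge1$ with $q(4-3p)\ge3$. Apply Proposition 3.1 with $j=4$ and $\ell=\delta^q$, and put $T=N\ell^4$. Let $u$ and $\tilde u$ correspond to $w^0$ and $w^1$ under (3.1). Their third components vanish, so they are solutions in both dimensions.

By (a), their $C^4(\overline\Omega)$ norms are at most $M/2$, where $M=\delta^{-C_1}$ for a suitable $C_1$. Also,

$$T\big(\|u\|_{L^\infty}+\|\tilde u\|_{L^\infty}\big)^p\le C\delta^{-1}\ell^{4-3p}\le C\delta^2.$$

The only nonzero residual of $\tilde u$ is the initial one. By (b), it is pointwise at most $\ell^{-3}e^{-cN}$.

The scaling (3.1) preserves the space-time $L^2$ norm when $d=2$, and multiplies it by $\sqrt{2\pi}$ when $d=3$. So $\|\tilde u-u\|_{L^2(\Omega)}\ge2$.

Put $\alpha=\gamma/(2C_1)$. For small $\delta$, the function $\tilde u$ satisfies (i)–(iii) with strict inequalities. These conditions are open in $C^4(\overline\Omega)$, so Theorem 4.3 provides a network that satisfies them. Along this family the right side of the proposed estimate tends to zero, while the left side is at least one. ∎

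**Remark 3.8.** Because (ii) is pointwise, the training error is also exponentially small for every quadrature rule with positive weights of bounded sum. Adding collocation points therefore cannot remove the example. We give no bound on the width or the weights of $v$, and we do not follow the solutions beyond the time $T$.

## 4. Appendix

### 4.1. Proof of Proposition 2.1

**Step 1: the equations.** We seek

$$a_*=\omega+\sum_{n\text{ even}}a_ne^{in\xi},\qquad b_*=\sqrt\beta\sum_{n\text{ odd}}b_ne^{in\xi},$$

with $\omega\in\mathbb R$, $\beta>0$, $a_0=0$, $b_{\pm1}=1$, $a_{-n}=\overline{a_n}$ and $b_{-n}=\overline{b_n}$. Let $g>0$ be the mean of $b_*^2$, and put $d_n=n^4+in\omega$. Then (2.3) is equivalent to $F_n=0$ for all $n\ge1$, where

$$F_n=d_nb_n+Q_n,\quad Q_n=i\sum_mm\,a_{n-m}b_m\qquad(n\text{ odd}),$$

$$F_n=d_na_n+Q_n,\quad Q_n=\tfrac{in}2(a*a)_n-\beta(b*b)_n\qquad(n\text{ even}).$$

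Set

$$z=ia_2,\qquad f=i\sum_{|m|\ge3}m\,a_{1-m}b_m,\qquad\rho=(b*b)_2,\qquad\tau=(a*a)_2.$$

The first two equations take the form

$$F_1=1+i\omega-z+f,\qquad iF_2=d_2z-i\beta\rho-\tau.$$

The unknown is $Y=(z,\omega,\beta,b_3,(a_n)_{n\ge4},(b_n)_{n\ge5})$. It lies in the real Banach space with norm

$$\|Y\|=\max\Big\{\frac{|z|}{0.1},\ \frac{|\omega|}{0.1},\ \frac{|\beta|}4,\ \frac{|b_3|}{0.002},\ \frac{\sum_{n\ge4}|a_n|}{0.015},\ \frac{\sum_{n\ge5}n|b_n|}{0.006}\Big\}.$$

Give the target the norm $\sum_{n\text{ even}}n^{-4}|F_n|+\sum_{n\text{ odd}}n^{-3}|F_n|$. Then $F$ is a continuous polynomial map. Its derivative is a compact perturbation of the isomorphism

$$Y\mapsto(z,\ \omega+i\beta,\ 3^4b_3,\ 4^4a_4,\ 5^4b_5,\dots).$$

So $DF(Y)$ is Fredholm of index zero.

**Step 2: an approximate zero.** Let $Y_0$ be given by

$$z=1.408+3.018i,\qquad\omega=3.065,\qquad\beta=60,$$

$$b_3=-0.0206-0.0359i,\qquad a_4=-0.0793-0.0687i,$$

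with all higher modes zero. At $Y_0$ we have $F_n=0$ for $n>8$, and substitution gives

$$\begin{aligned}
|F_1|&=|d_1-z-3\bar zb_3-3ia_4\bar b_3|\le0.0004,&|F_5|&=|3zb_3+ia_4|\le0.52,\\
|F_2|&=|d_2z-i\beta(1+2b_3)-2i\bar za_4|\le0.03,&|F_6|&=|6za_4-\beta b_3^2|\le2.2,\\
|F_3|&=|d_3b_3+z-ia_4|\le0.001,&|F_7|&=3|a_4b_3|\le0.014,\\
|F_4|&=|d_4a_4-2iz^2-2\beta b_3|\le0.011,&|F_8|&=4|a_4|^2\le0.045.
\end{aligned}$$

In particular,

$$\sum_{n\ge4\text{ even}}n^{-4}|F_n|\le0.0018,\qquad\sum_{n\ge5\text{ odd}}n^{-3}|F_n|\le0.0043.$$

**Step 3: a linear estimate.** We claim that

$$\|Y-Y_0\|\le1,\quad\|\dot Y\|\le1,\quad DF(Y)\dot Y=tF(Y_0),\quad|t|\le1\quad\Longrightarrow\quad\|\dot Y\|\le0.98.\tag{4.1}$$

Let $Z=|z|$, $P=|b_3|$, $A=\sum_{n\ge4}|a_n|$ and $B=\sum_{n\ge5}n|b_n|$. On the ball $\|Y-Y_0\|\le1$ we have, entry by entry,

$$(Z,P,A,B,\beta)\le(3.44,\ 0.044,\ 0.12,\ 0.006,\ 64).$$

Replacing every factor in the convolution sums by its modulus gives the majorants in the table below. By the product rule, the corresponding derivative in the direction $\dot Y$ is bounded by the directional derivative of the majorant. The last column bounds this derivative at the point above, in the direction $(0.1,\,0.002,\,0.015,\,0.006,\,4)$.

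$$\begin{array}{l|l|l}
\text{quantity}&\text{majorant}&\text{derivative}\\\hline
|f|&3ZP+A(3P+2B)&0.0382\\
|\rho-1|&2P+B(P+B)&0.0044\\
|\tau|&2A(Z+A)&0.135\\
|Q_3|&Z+A+3PA+B(Z+2A)&0.141\\
\sum_{n\ge4\text{ even}}(4/n)^4|Q_n|&2(Z+A)(Z+3A)+\beta\big(2P+B+(P+B)^2\big)&3\\
\sum_{n\ge5\text{ odd}}|Q_n|&2A+(3P+2B)(Z+2A)&0.115
\end{array}$$

Since $|d_n|\ge n^4$ and $|\dot d_n|\le0.1n$, the equations with $n\ge3$ give

$$\begin{aligned}
|\dot b_3|&\le(0.0132+0.141+0.001)/81<0.00192,\\
\textstyle\sum_{n\ge4}|\dot a_n|&\le(0.048+3)/256+0.0018<0.0138,\\
\textstyle\sum_{n\ge5}n|\dot b_n|&\le(0.0006+0.115)/125+0.0043<0.0053.
\end{aligned}$$

The first two equations read

$$\dot z=i\dot\omega+\varepsilon,\qquad d_2\dot z+2iz\dot\omega-i\rho\dot\beta=E,$$

where $|\varepsilon|\le0.0386$ and $|E|\le64\cdot0.0044+0.135+0.03<0.447$. With $y=\operatorname{Im}\dot z$, they imply

$$i(d_2+2z)\dot\omega-i\rho\dot\beta=E-d_2\varepsilon,\qquad i(d_2+2z)y-i\rho\dot\beta=E-d_2\operatorname{Re}\varepsilon+2iz\operatorname{Im}\varepsilon.$$

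Both right sides have modulus at most $1.17$, because $(|d_2|^2+4Z^2)^{1/2}\le18.54$.

On the ball, $|\rho-(0.9588-0.0718i)|\le0.0044$. Hence $|\rho|\ge0.95$ and $\arg\bar\rho\in[0.07,0.08]$. The number $d_2+2z$ has real part at least $18.6$, imaginary part at least $11.76$, and modulus at most $23$. Therefore

$$\operatorname{Im}\big((d_2+2z)\bar\rho/|\rho|\big)\ge11.76\cos0.08+18.6\sin0.07>13.$$

Multiply the two equations by $\bar\rho/|\rho|$ and take real parts. This eliminates $\dot\beta$ and gives $|\dot\omega|,|y|\le0.09$. Consequently

$$|\dot z|\le(0.09^2+0.0386^2)^{1/2}<0.098,\qquad|\dot\beta|\le(1.17+23\cdot0.09)/0.95<3.5.$$

This proves (4.1).

**Step 4: conclusion.** By homogeneity, (4.1) shows that $DF(Y)$ is injective on the ball, and hence invertible. It also shows that $\|DF(Y)^{-1}F(Y_0)\|\le0.98$. The solution of

$$Y'(t)=-DF(Y(t))^{-1}F(Y_0),\qquad Y(0)=Y_0,$$

therefore exists and stays in the ball for $0\le t\le1$. It satisfies $F(Y(t))=(1-t)F(Y_0)$, so $F(Y(1))=0$. The resulting functions $a_*$ and $b_*'$ are continuous, and (2.3) then makes them smooth. The bounds (2.4) hold throughout the ball.

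Finally, let $V\in\mathcal H$ satisfy $\mathcal L_1V\in\mathbb C\mathbf e_1$. It is smooth, and we may assume it is real. The first Fourier coefficient of $b_*'$ is $i\sqrt\beta$. After subtracting a real multiple of $U_*'$, we may thus assume that the first Fourier coefficient of $V_2$ is real. Then $V$ is the variation of $U_*$ produced by some $\dot Y$ with $DF(Y(1))\dot Y=0$. Hence $V=0$. ∎

### 4.2. A few classical results

Equation (3.2) is locally well posed in $H^2$, and solutions continue as long as this norm is bounded; see [8]. Interpolation on unit squares gives, for each $j\ge0$ and uniformly in $\ell\le1$,

$$\|f\|_{C^j(\mathbb T^2_\ell)}\le C\|f\|_{L^2}^{\vartheta}\|f\|_{C^{j,1/2}}^{1-\vartheta},\qquad\vartheta=\vartheta(j)\in(0,1).\tag{4.2}$$

**Lemma 4.1.** *Let $w$ be a strong solution of (3.2) on $[-1,N]$ with $|w|\le K$, where $K\ge1$. Then $w$ is smooth for $s>-1$, and $|\partial_s^m\nabla^nw|\le C_{m,n}K^{1+(4m+n)/3}$ on $[0,N]$.*

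Indeed, $K^{-1}w(K^{-1/3}\,\cdot,K^{-4/3}\,\cdot)$ is bounded by one and solves an equation of the same form. The interior $L^q$ and Schauder estimates for $\partial_s+\Delta^2$ then apply.

**Lemma 4.2.** *For $-1<\sigma<1$ and smooth $f,h$ on $\mathbb T^3$,*

$$\Big|\int h\,\partial_i(f^2)\,dx\Big|\le C\|h\|_{\dot B^\sigma_{\infty,\infty}}\|f\|_{L^2}^{(3+\sigma)/2}\|f\|_{H^2}^{(1-\sigma)/2}.$$

This follows from Besov duality, the estimate $\|f^2\|_{B^{1-\sigma}_{1,1}}\le C\|f\|_{L^2}\|f\|_{B^{1-\sigma}_{2,1}}$ given by Bony's decomposition, and interpolation between $L^2$ and $H^2$; see [3, Chapter 2].

**Theorem 4.3** (see [12, Theorem 4.1]). *Let $h$ be smooth on a closed box in $\mathbb R^n$. Then $h$ is a limit in $C^4$ of tanh networks with one hidden layer.*
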